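# Hedging Against Jumps That Are Small on Average: The Black-Scholes Hedge Is Not Rate-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Bartlett, Frongillo and Wibisono showed that the Black-Scholes price and hedge are asymptotically minimax against an adversary with a fixed variance budget and uniformly small jumps. We ask how far this can be improved when jumps are small only on average, in the sense that the returns satisfy $\sum|r_i|^p\le\delta^p$ for some finite $p>2$. The number of rounds is unlimited and $\delta\to0$.

For convex Lipschitz payoffs with a kink, the excess of the minimax price over Black-Scholes has a phase transition at $p=4$. Its order is $\delta^2$ below this exponent, $\delta^2\sqrt{\log(1/\delta)}$ at it, and $\delta^{p/(p-2)}$ above it. At $p=4$ we find the exact constant for every convex Lipschitz payoff whose second derivative has a local dimension at almost every point. The constant depends on that dimension.

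For a call, the Black-Scholes hedge has excess regret of order $\delta$. For $p<5$, the best hedge that is a continuous function of the price and the remaining variance has excess regret of order $\delta^{5/3}$. Both are polynomially worse than optimal.

## 1 Introduction

The seller of an option can offset part of the risk by trading the underlying asset. Black and Scholes [4] showed that all of the risk can be removed if the price is a geometric Brownian motion and trading is continuous. Once prices can jump, a seller who wants a guarantee must charge a premium. How large must it be, and does the Black-Scholes hedge achieve it?

DeMarzo et al. [6] treated hedging as a game in which Nature chooses the returns subject to a bound on the sum of their squares. Mykland [11] had used bounds on cumulative variance for continuous paths. Convergence to the Black-Scholes price was proved by Abernethy et al. [2] under per-round variance constraints, and by Lam and Liu [9] for per-round uncertainty intervals.

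Our starting point is the work of Abernethy, Bartlett, Frongillo and Wibisono [1]. They give Nature a total variance budget $c$ and bound each return by $\zeta$. For convex, Lipschitz, eventually linear payoffs, they bound the premium by $O(\zeta^{1/4})$. Their Investor uses the Black-Scholes hedge, which depends only on the price and the unspent variance.

A uniform bound charges for one jump of size $\zeta$ as though every return could be that large. We instead bound the $p$-th power variation, $\sum|r_i|^p\le\delta^p$. With $\delta^p=c\zeta^{p-2}$ this is a weaker, averaged form of the assumption in [1]. For $p=4$ the sum is, up to normalization, the realized quarticity used in econometrics [3].

We find the exact order of the premium for every $p$ when the payoff has a kink. It is $O(\zeta)$ if and only if $p>4$. At $p=4$ Nature gains a further factor $\sqrt{\log(1/\zeta)}$ by spreading her jumps over many scales. For a call, we also show that the Black-Scholes hedge misses the optimal rate. When $p<5$, so does every continuous hedge of the form used in [1].

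The closest results in probability are Wasserstein bounds for martingales whose conditional variances sum to a constant [12, 8]. Under $\mathbb E\sum|r_i|^p\le\delta^p$ they give an error $O(\delta)$, which Guo [8] showed to be sharp. Our setting, with convex payoffs and pathwise budgets, admits smaller errors.

We borrow three ideas. The one-round Taylor expansion is that of [1]. Placing skewed increments late in the game, near a singularity of the test function, goes back to Bolthausen [5]. The entropy identity and change of measure used at $p=4$ are discrete forms of those associated with Föllmer's drift [7, 10].

## 2 The Black-Scholes Formula

Throughout, the payoff $g:[0,\infty)\to[0,\infty)$ is convex, Lipschitz and not affine. Thus
$$g(S)=g(0)+g'(0+)S+\int (S-K)_+\,\mu(dK)$$
for a finite nonzero measure $\mu=g''$ on $(0,\infty)$. A *kink* is an atom of $\mu$. The call with strike $K$ corresponds to a unit mass at $K$.

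Let $\log G(\tau)\sim\mathcal N(-\tau/2,\tau)$. The Black-Scholes price at variance $\tau$ is $U(S,\tau)=\mathbb E\,g(SG(\tau))$. We write $f_x=Sf_S$ for the derivative in $x=\log S$, and $\mathcal Lf=f_\tau-\frac12S^2f_{SS}$. Put $u=U_\tau=\frac12S^2U_{SS}$. Then $\mathcal LU=\mathcal Lu=0$, and $u=\int u^K\mu(dK)$, where
$$u^K=\frac{K\,\phi(z-\sqrt\tau/2)}{2\sqrt\tau}=\frac{\sqrt{SK}\,e^{-\tau/8}\phi(z)}{2\sqrt\tau},\qquad z=z_K=\frac{\log(S/K)}{\sqrt\tau},\tag{1}$$
and $\phi$ is the standard normal density.

Gaussian tails are not stable under jumps, so we also use two heavier weights:
$$v^K=\frac{SK}{S+K}\cdot\frac{(1+z^2)^{-5}}{\sqrt\tau},\qquad v=\int v^K\mu(dK),\qquad \gamma=u^{9/10}v^{1/10}.$$
We have $u^K/v^K=\cosh(z\sqrt\tau/2)\,e^{-\tau/8}\phi(z)(1+z^2)^5$. Hence, for bounded $\tau$,
$$\frac{e^{-z^2/2}}{C}\le\frac{u^K}{v^K}\le\frac{C}{1+|z|},\qquad v^K\le\frac{\min\{S,K\}}{\sqrt\tau}.\tag{2}$$

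## 3 The Minimax Hedging Game

The initial price is $S_0=S>0$. In round $i=1,\dots,n$, the Investor chooses a position $\Delta_i\in\mathbb R$. Nature then chooses a return $r_i$, and the price becomes $S_i=S_{i-1}(1+r_i)$. The Investor's regret is $g(S_n)-\sum_i\Delta_ir_i$.

**Constraining Nature.** Fix $c>0$, $2<p<\infty$ and $0<\delta<1$. A path is *admissible* if it satisfies:

- **TotVarConstraint:** $\sum_i r_i^2\le c$.
- **PowerConstraint:** $\sum_i|r_i|^p\le\delta^p$.

A *$\delta$-path* is one that satisfies **TotVarConstraint** and $\max_i|r_i|\le\delta$. Every admissible path is a $\delta$-path.

**The Minimax Option Price.** Let $V^{(n)}_{p,\delta}$ be the minimax regret over admissible paths of length $n$. It is nondecreasing in $n$, and we study $V_{p,\delta}=\lim_nV^{(n)}_{p,\delta}$.

A *martingale strategy* for Nature is a finitely supported law under which every $r_i$ has conditional mean zero. Trading gains then have mean zero. If all paths of such a strategy are admissible, it follows that
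$$V_{p,\delta}\ge\mathbb E\,g(S_n).\tag{3}$$

**Two-Variable Hedges.** A *two-variable hedge* is a continuous function $\Delta:(0,\infty)\times(0,c]\to\mathbb R$, which may depend on all parameters of the game. It invests $\Delta(S_{i-1},s_{i-1})$ in round $i$, where $s_i=c-\sum_{j\le i}r_j^2$. Let $\mathrm{Reg}(\Delta)$ be the supremum of its regret over admissible paths of all lengths. The Black-Scholes hedge is $\Delta^{\rm BS}=U_x$.

## 4 Asymptotic Results

All asymptotics are for $\delta\to0$ with $S,c,p,g$ fixed. Write $\Lambda=\log(1/\delta)$.

**Theorem 1.** *For every convex Lipschitz payoff,*
$$V_{p,\delta}-U(S,c)=\begin{cases}O(\delta^2),&2<p<4,\\ O(\delta^2\sqrt\Lambda),&p=4,\\ O(\delta^{p/(p-2)}),&p>4.\end{cases}$$
*The first two orders are attained whenever $g$ has a kink. The third is attained for every non-affine $g$.*

With $\delta^p=c\zeta^{p-2}$, the three rates read $\zeta^{2-4/p}$, $\zeta\sqrt{\log(1/\zeta)}$ and $\zeta$. In particular, the bound $O(\zeta^{1/4})$ of [1] improves to $O(\zeta)$ under weaker assumptions on both Nature and $g$.

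For $K$ in the support of $\mu$, let $\underline d(K)$ and $\overline d(K)$ be the lower and upper limits, as $\rho\to0$, of
$$\min\Big\{1,\ \frac{\log\mu([K-\rho,K+\rho])}{\log\rho}\Big\}.$$
These are the local dimensions of $\mu$. For a function $d$ with values in $[0,1]$, set
$$\Gamma(d)=\frac{2\sqrt2}{3}\int\sqrt{1-d(K)}\;u^K(S,c)\,\mu(dK).$$

**Theorem 2.** *For every convex Lipschitz payoff,*
$$\Gamma(\overline d)\le\liminf_{\delta\to0}\frac{V_{4,\delta}-U(S,c)}{\delta^2\sqrt\Lambda}\le\limsup_{\delta\to0}\frac{V_{4,\delta}-U(S,c)}{\delta^2\sqrt\Lambda}\le\Gamma(\underline d).$$
*In particular, the limit exists if $\underline d=\overline d$ holds $\mu$-almost everywhere.*

If the dimension is a constant $d<1$, the minimax price is therefore the Black-Scholes price at variance
$$c+\big(\tfrac23+o(1)\big)\,\delta^2\sqrt{2(1-d)\log(1/\delta)}.$$
Calls and puts have $d=0$, so this adjustment is the same at every strike. If $g'$ is a translate of the Cantor function, then $d=\log2/\log3$.

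**Theorem 3.** *Let $g$ be a call.*

1. *For $2<p<\infty$, we have $\mathrm{Reg}(\Delta^{\rm BS})-U(S,c)=\Theta(\delta)$.*
2. *For $2<p<5$, we have $\inf_\Delta\mathrm{Reg}(\Delta)-U(S,c)=\Theta(\delta^{5/3})$, where the infimum is over two-variable hedges.*

By Theorem 1, both rates exceed the minimax premium by a power of $1/\delta$.

### 4.1 Estimates Used in Both Directions

For a step from $(S,\tau)$ with return $r$, define the *residual*
$$Df=f(S(1+r),\tau-r^2)-f(S,\tau)-rf_x(S,\tau).$$
The *arc* of the step consists of the points $(S(1+t),\tau-t^2)$ with $t$ between $0$ and $r$.

In the next three lemmas, $C$ and the sufficiently small constant $\omega_0>0$ depend only on $c$. The lemmas are proved in Appendices A and B.

**Lemma 4.** *Suppose $\tau\le c+1$ and $|r|\le\omega_0\sqrt{\tau-r^2}$. Let $P,P'$ be any points of the arc, and evaluate the right-hand sides below at $P$. Then $|u_x|\le Cv/\sqrt\tau$ at $P$, and*
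$$|DU|\le C|r|^3\gamma/\sqrt\tau,\qquad \big|DU+\tfrac23r^3(u+u_x)(P')\big|\le Cr^4\gamma/\tau,\tag{4}$$
$$|Du|\le C|r|^3v/\tau^{3/2},\qquad Dv\le r^2(Cu-3v)/\tau.\tag{5}$$
*If $\varepsilon>0$, $f=(\varepsilon+u)\log(1+u/\varepsilon)$, and $u\le\bar u$ on the arc, then*
$$\Big|Df-\frac{r^2}{2}\,\frac{u_x^2}{\varepsilon+u}(P)\Big|\le C\big(1+\log(1+\bar u/\varepsilon)\big)\frac{|r|^3v}{\tau^{3/2}}.\tag{6}$$

To apply this in every round, choose a *floor* $h$ with $\delta^2/\omega_0^2\le h\le\min\{c,1\}$. Put $\tau_i=s_i+h$ and $\omega=\delta/\sqrt h$. We write $f_i=f(S_i,\tau_i)$, and $D_if$ for the residual of round $i$. Then
$$f_n=f_0+\sum_i r_i(f_x)_{i-1}+\sum_iD_if.\tag{7}$$
By (2), $v_0\le S|\mu|/\sqrt c$, where $|\mu|$ is the total mass.

For a path functional $X$, write $X\preceq y$ if some Investor strategy, independent of $n$, guarantees $X\le y+\sum_i\Delta_ir_i$ on all paths under consideration. Such bounds can be added and multiplied by positive constants. They imply $\mathbb EX\le y$ for martingale strategies supported on those paths.

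Call $a:[h,c+h]\to(0,\infty)$ *regular* if $a(\tau)/\tau$ is nonincreasing and $\tau a(\tau)$ is nondecreasing.

**Lemma 5.** *For regular $a$, a two-variable hedge achieves, on $\delta$-paths,*
$$X(a):=a(\tau_n)v_n+\sum_i r_i^2\,\frac{a(\tau_i)}{\tau_i}\,v_i\ \preceq\ Cv_0\int_h^{c+h}\frac{a(\tau)}{\tau}\,d\tau.$$
*In particular, $Z:=\sum_i|D_iu|\le CX(\delta/\sqrt\tau)\preceq C\omega v_0$.*

Let $T$ be a stopping time for a martingale strategy on $\delta$-paths, and let $s>0$. Apply the lemma to the stopped path, first with $a=\delta/\sqrt\tau$ and then with $a=\min\{\sqrt{\tau/s},\sqrt{s/\tau}\}$. This gives
$$\mathbb E\big[\delta v_T/\sqrt{\tau_T}\big]\le C\omega v_0,\qquad \mathbb E[v_T;\ s\le\tau_T\le3s]\le Cv_0.\tag{8}$$

**Lemma 6.** *On admissible paths,*
$$u_n\preceq u_0+C\omega v_0,\qquad \sum_i|r_i|^pu_i\preceq\delta^p(u_0+C\omega v_0).$$
*If $p=4$, then also $W:=\sum_i(|r_i|^3+r_i^4/\tau_i)\gamma_i\preceq C\delta^2v_0$.*

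Finally, $\sqrt\tau\,v(S,\tau)$ is nondecreasing in $\tau$. Integrating $U_\tau\le Cv$ therefore gives
$$0\le U(S,\tau)-g(S)\le C\tau v(S,\tau),\qquad 0\le U(S,c+h)-U(S,c)\le Chv_0.\tag{9}$$

## 5 Lower Bounds

In this section $h=\delta^2\Lambda^{1/4}$, so that $\omega\to0$ and $h=o(\delta^2\sqrt\Lambda)$.

**Lemma 7.** *Every martingale strategy on $\delta$-paths with $s_n\le\delta^2$ satisfies*
$$\mathbb E\,g(S_n)-U(S,c)=-\tfrac23\,\mathbb E\sum_ir_i^3(u+u_x)_{i-1}+O(\delta^2\Lambda).\tag{10}$$
*If moreover $\sum r_i^4\le\delta^4$ on all its paths, then*
$$\mathbb E\,g(S_n)-U(S,c)=-\tfrac23\,\mathbb E\sum_ir_i^3(u_x)_{i-1}+O(h).\tag{11}$$

*Proof.* Since $h\le\tau_n\le2h$, (7)–(9) show that the left side equals $\mathbb E\sum_iD_iU+O(h)$. Apply (4) with $P'$ the start of the step and $P$ its end. The total remainder in (10) is at most $C\delta^2X(1)$, and in (11) it is at most $CW$. Lemmas 5 and 6 bound their expectations. ∎

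So Nature profits from skewness. For $0<\eta<1$, the move $\mathrm{Skew}(J,\eta)$ equals $J$ with probability $\eta/(1+\eta)$, and $-\eta J$ otherwise. It satisfies
$$\mathbb Er=0,\qquad \mathbb Er^2=\eta J^2,\qquad \mathbb Er^3=(1-\eta)J\,\mathbb Er^2.\tag{12}$$
Nature *idles* by making small fair moves $\pm\iota$, which contribute nothing to the expected sums in Lemma 7. Each strategy below ends within a bounded number of rounds, and we pad its paths with zeros.

### 5.1 The Critical Exponent

We prove the first inequality of Theorem 2. This also gives the lower bound in Theorem 1 for $p=4$, since an atom has dimension zero.

Fix $0<\eta<1/2$. We can choose finitely many disjoint compact sets $A_j\subset(0,\infty)$, numbers $e_j\in(0,1)$, and $\rho_0>0$ such that
$$\mu([K-\rho,K+\rho])\ge\rho^{1-e_j}\qquad(K\in A_j,\ \rho\le\rho_0),\tag{13}$$
$$\frac{2\sqrt2}{3}\sum_j\sqrt{e_j}\;u^{(j)}(S,c)\ge\Gamma(\overline d)-\eta,\qquad\text{where }u^{(j)}=\int_{A_j}u^K\mu(dK).\tag{14}$$
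To do so, approximate $1-\overline d$ from below by a simple function, strictly wherever the simple function is positive. Then take $\rho_0$ small and use inner regularity. Choose disjoint bounded open sets $O_j\supset A_j$.

**Nature's strategy.** Nature tracks the martingale
$$N_i=u_0+\sum_{k\le i}r_k(u_x)_{k-1}.$$
By (7), $|N_i-u_i|\le Z$. Call time $i$ *bad* if $|N_i-u_i|>N_i/2$ or $\delta|(u_x)_i|>\eta N_i$. Let $T$ be the first time that is bad or has $s_i<\delta^2$. For $i<T$ we have $N_i>0$, and we put
$$b_i=(u_x)_i/N_i,\qquad \xi_{i+1}=r_{i+1}b_i.$$
Then $|b_i|\le\eta/\delta$ and $N_{i+1}=N_i(1+\xi_{i+1})$. Set
$$\iota=\delta^3,\qquad Y_j=2(1-\eta)^4e_j\Lambda,\qquad \theta_j=\delta^2/\sqrt{Y_j+2}.$$

Let $i_0$ be the first time with $\tau_i\le1/\Lambda$. If $i_0<T$ and $S_{i_0}\in O_j$, Nature starts an *attack* of type $j$. At each time $i$ of the attack she plays $\mathrm{Skew}(J,\eta)$ with
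$$J=-\operatorname{sgn}(b_i)\max\{\theta_j|b_i|,\iota\},\qquad \operatorname{sgn}(0):=1.$$
The attack stops when the sum of its $\xi^2$ reaches $Y_j$, or at time $T$, whichever comes first. Let $Y$ be the final value of this sum. Outside the attack Nature idles with $\pm\iota$. She stops altogether when $s_i<\delta^2$.

All moves have size between $\eta\iota$ and $\delta$, so the paths are $\delta$-paths of bounded length. Also $|\xi_i|\le\eta$, so $Y\le Y_j+1$. An attack move has $r^4\le r^2J^2\le\theta_j^2\xi^2+\iota^2r^2$. For small $\delta$ it follows that
$$\sum_ir_i^4\le\theta_j^2(Y_j+1)+c\iota^2\le\delta^4.$$
Thus the strategy is admissible.

**A change of measure.** The stopped martingale $N_{i\wedge T}$ is positive, so $d\mathbb Q=(N_T/u_0)\,d\mathbb P$ defines a probability measure. By (12), an attack move at time $i$ satisfies
$$\mathbb E_i\big[-r_{i+1}^3(u_x)_i\big]\ge(1-\eta)\theta_jN_i\,\mathbb E_i\xi_{i+1}^2\ge\frac{1-\eta}{1+\eta}\,\theta_j\,\mathbb E_i\big[N_{i+1}\xi_{i+1}^2\big],$$
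where $\mathbb E_i$ conditions on the first $i$ rounds. Sum over the attack, using the martingale property to replace $N_{i+1}$ by $N_T$. With (3) and (11) we get
$$V_{4,\delta}-U(S,c)\ge\frac23\cdot\frac{1-\eta}{1+\eta}\sum_j\theta_jY_j\;u_0\,\mathbb Q(\text{type }j,\ Y\ge Y_j)-O(h).\tag{15}$$

To estimate these probabilities, define
$$H_j=\big\{T\text{ is not bad},\ \ S_{i_0}\in O_j,\ \ u_T\ge\delta^{-(1-\eta)e_j}\big\}.$$
If $T$ is not bad, then $\tau_T\le2h$ and $i_0<T$.

**Step 1: on $H_j$, the attack is almost always completed.** For $|\xi|\le\eta$,
$$\log(1+\xi)=\frac{\xi}{1+\xi}+\int_0^\xi\frac{t\,dt}{(1+t)^2}\le\frac{\xi}{1+\xi}+\frac{\xi^2}{2(1-\eta)^2}.$$
Under $\mathbb Q$, the conditional law of an attack move has density $1+\xi$ relative to its law under $\mathbb P$. Hence $\xi/(1+\xi)$ has conditional $\mathbb Q$-mean zero. Its sum $M$ over the attack satisfies $\mathbb E_{\mathbb Q}M^2\le4\max_j(Y_j+1)=O(\Lambda)$. Therefore $\mathbb Q(M>\Lambda^{2/3})\to0$.

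Suppose that $H_j$ occurs, $M\le\Lambda^{2/3}$, and $Y<Y_j$. Then the attack lasts until $T$. By (2), $N_{i_0}\le2u_{i_0}=O(\sqrt\Lambda)$, so
$$\log N_T\le O(\log\Lambda)+\Lambda^{2/3}+(1-\eta)^2e_j\Lambda.$$
But $N_T\ge\frac23u_T$ gives $\log N_T\ge(1-\eta)e_j\Lambda-1$. This is a contradiction for small $\delta$. Hence
$$\mathbb Q(\text{type }j,\ Y\ge Y_j)\ge\mathbb Q(H_j)-o(1).$$

**Step 2: $u_0\mathbb Q(H_j)\ge u^{(j)}(S,c)-o(1)$.** Since $\mathbb EZ=o(1)$,
$$u_0\mathbb Q(H_j)=\mathbb E[N_T;H_j]\ge\mathbb E[u_T^{(j)};H_j]-o(1).$$
By Lemma 5 for $\mu|_{A_j}$, the process $u_i^{(j)}$ is a martingale up to residuals of total expected size $o(1)$. In particular, $\mathbb Eu_T^{(j)}=u^{(j)}(S,c)+o(1)$. The complement of $H_j$ is covered by three events, and we show that each contributes $o(1)$ to this expectation.

- *$T$ is bad.* Then $N_T\le2Z+\delta|(u_x)_T|/\eta$. So $u_T^{(j)}\le3Z+C\delta v_T/(\eta\sqrt{\tau_T})$, which has expectation $o(1)$ by (8).

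- *$i_0<T$ and $S_{i_0}\notin O_j$.* This event is known at time $i_0$, so we may replace $u_T^{(j)}$ by $u_{i_0}^{(j)}$ at a cost of $o(1)$. By (1), $u^{(j)}(\cdot,\tau)\to0$ uniformly outside $O_j$ as $\tau\to0$.

- *$T$ is not bad and $u_T<\delta^{-(1-\eta)e_j}$.* Fix $R$. Suppose some $K\in A_j$ has $|z_K|\le R$ at time $T$. Then (1), and (13) with $\rho=\sqrt{\tau_T}$, give $u_T\ge c_R(2h)^{-e_j/2}$ for a constant $c_R>0$. For small $\delta$ this is impossible on the event. Hence (2) gives $u_T^{(j)}\le Cv_T/R$, and by (8) the contribution is $O(1/R)$. As $R$ is arbitrary, it is $o(1)$.

We have $\theta_jY_j=(1+o(1))(1-\eta)^2\delta^2\sqrt{2e_j\Lambda}$. Insert this and the two steps into (15), and use (14). Letting $\delta\to0$ and then $\eta\to0$ proves the claim. ∎

### 5.2 The Other Exponents

**The case $p>4$.** Let $\zeta=(\delta^p/c)^{1/(p-2)}$, so that $\zeta\le\delta$ for small $\delta$, and $\delta^2\Lambda=o(\zeta)$. Until $s_i<\delta^2$, Nature plays $\mathrm{Skew}(J,\frac12)$ with $J=-\zeta\operatorname{sgn}(u+u_x)$. This is admissible, and (10) gives
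$$V_{p,\delta}-U(S,c)\ge\frac\zeta3\,\mathbb E\sum_ir_i^2\,|u+u_x|_{i-1}-o(\zeta).$$

The function $u+u_x=\partial_S(Su)$ is not identically zero, because $Su$ is positive and tends to $0$ with $S$. Choose a smooth nonzero function $k$, compactly supported in $(0,\infty)\times(0,c)$, with $0\le k\le|u+u_x|$. Let
$$f(S,\tau)=\int_0^\tau\mathbb E\,k(SG(t),\tau-t)\,dt.$$
This function solves $\mathcal Lf=k$, has bounded derivatives in $(x,\tau)$, and vanishes for small $\tau$. Thus $D_if=-r_i^2k_{i-1}+O(|r_i|^3)$. By (7), $\mathbb E\sum_ir_i^2k_{i-1}\to f(S,c)>0$, so the premium is $\Omega(\zeta)$. ∎

**The case $p<4$.** We use [1, Lemma 3]: for a nonnegative Lipschitz function $F$ and independent fair returns $\pm\sqrt{s/k}$, we have $\mathbb EF(S\prod_{i\le k}(1+r_i))\to\mathbb EF(SG(s))$ as $k\to\infty$. The $p$-th power variation of these returns tends to zero.

Let $t=\delta/2$. Nature idles until variance $t^2$ remains. She then either keeps idling or makes one fair move $\pm t$, whichever pays more. Refining the second phase and then the first gives, with $X=SG(c-t^2)$,
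$$V_{p,\delta}-U(S,c)\ge\mathbb E\Big[\frac{g(X(1+t))+g(X(1-t))}{2}-U(X,t^2)\Big]_+.$$
Suppose $\mu(\{K\})=\alpha>0$. Then $g(K(1+y))$ is an affine function of $y$ plus $\alpha K|y|/2+o(|y|)$. At $X=K$, the expression in brackets therefore equals
$$\alpha Kt\Big(\frac12-\frac1{\sqrt{2\pi}}\Big)+o(t).$$
It is Lipschitz in $X$, uniformly in $t$, so it is $\Omega(t)$ on an interval of length $\Omega(t)$ about $K$. That interval has probability $\Omega(t)$, and the premium is $\Omega(\delta^2)$. ∎

### 5.3 Lower Bounds for Hedges

Let $g$ be the call with strike $K$, and let $t=\delta/2$.

**The Black-Scholes hedge.** Nature moves the price to $K$ in $k$ equal returns. She then plays $k$ pairs of returns $\rho,\,-\rho/(1+\rho)$, with $\rho$ chosen to leave variance exactly $t^2$. Her last return is $t$. For large $k$ this path is admissible.

With residuals taken at floor $0$, the regret is exactly $U(S,c)+\sum_iD_iU$. By (4) and (2), the residuals before the last one sum to $O(t^{-2}\sum_{i<n}|r_i|^3)$, which vanishes as $k\to\infty$. The last residual is
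$$Kt-U(K,t^2)-tU_x(K,t^2)=Kt\Big(\frac12-\frac1{\sqrt{2\pi}}\Big)+O(t^2)=\Omega(\delta).\qquad∎$$

**All two-variable hedges.** We first build a martingale strategy that makes at most one large move in expectation. We then rearrange it so that every path has at most one.

Let $s_*=\kappa\delta^{4/3}$ and $L=\lfloor s_*/t^2\rfloor$. The constants $R$ and $\kappa$ are fixed below, in that order. Nature idles until variance $2s_*$ remains, plays $L$ *blocks* of variance exactly $t^2$ each, and then idles until variance $t^2$ remains.

A block is *active* if it starts with $1\le z_K\le2R+1$. An active block begins with $\mathrm{Skew}(t,\frac12)$. All other moves are idle, and small enough that their total $p$-th power variation on any path with variance at most $c$ is at most $\delta^p/2$.

At the start of each block, $\tau$ is deterministic and lies in $[s_*,3s_*]$. For every $K'\in[K,2K]$ and small $\delta$, Lemma 5 and (8) give $\mathbb Eu^{K'}\ge c_0$ and $\mathbb Ev^{K'}\le C_0$ at that time. Here $c_0,C_0>0$ depend only on $S,K,c$. By (2) we can therefore fix $R$ so that
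$$\mathbb E\big[u^{K'};\ |z_{K'}|\le R\big]\ge c_0/2.$$
On this event both $u^{K'}$ and $v^{K'}$ have order $s_*^{-1/2}$. The event thus has probability $\Theta(\sqrt{s_*})$, with constants independent of $\kappa$. For $K'=Ke^{(R+1)\sqrt\tau}$ it is exactly the event that the block is active.

The expected number of active blocks is $O(L\sqrt{s_*})=O(\kappa^{3/2})$. Fix $\kappa$ so that it is at most $1$. At the start of an active block,
$$-(u+u_x)=u\,\big(z/\sqrt\tau-\tfrac32\big)=\Omega(1/s_*).$$
Hence (10) gives
$$\mathbb E\,g(S_n)-U(S,c)=\Omega\big(L\sqrt{s_*}\,t^3/s_*\big)-O(\delta^2\Lambda)=\Omega(\delta^{5/3}).\tag{16}$$

Now fix a two-variable hedge $\Delta$. Cut the random path into $L+2$ segments: the initial idling, the blocks, and the final idling. A segment consists of its starting price and its returns. The variance remaining at each cut is deterministic. So the gain of $\Delta$ on a segment is a function of that segment alone, and it has mean zero.

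Couple the segments anew, keeping the law of each, so that the events "block $j$ is active" are disjoint. This is possible because their probabilities sum to at most $1$. Consecutive segments may no longer meet. Join them by *bridges*, each consisting of $k$ equal returns.

There are finitely many possible segments. As $k\to\infty$, the variance and the $p$-th power variation of the bridges therefore tend to zero uniformly. Variance $t^2$ was held in reserve and at most one block is active, so all joined paths are admissible for large $k$.

By continuity of $\Delta$, the gain on each segment tends to its original value. Consider a bridge from price $y$ to price $y'$ at a cut with remaining variance $s$. Its gain tends to
$$\int_1^{y'}\Delta(w,s)\frac{dw}{w}-\int_1^{y}\Delta(w,s)\frac{dw}{w}.$$
This has mean zero, since $y$ and $y'$ have the same law. The law of the final price is also unchanged. The expected regret on the joined paths thus tends to $\mathbb E\,g(S_n)$. So $\mathrm{Reg}(\Delta)\ge\mathbb E\,g(S_n)$, and (16) completes the proof. ∎

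## 6 Upper Bounds

### 6.1 Intuition

By (7) and (9), an Investor who starts with $U(S,c)+Chv_0$ and holds $U_x(S_i,\tau_i)$ has only the residuals left to cover:
$$\sum_iD_iU\preceq y\quad\Longrightarrow\quad V_{p,\delta}\le U(S,c)+Chv_0+y.\tag{17}$$
Residuals are large only when the price is near a kink and little variance remains. The Black-Scholes hedge pays for this event in full. Lemmas 5 and 6 instead insure against it, at a cost proportional to its probability. The position used in Lemma 6 is $u_x$ times the unspent $p$-th power budget, which is information that a two-variable hedge lacks.

For $p=4$, the leading residual $|r|^3|u_x|$ is the geometric mean of $r^4u$ and $r^2u_x^2/u$. The first is controlled by **PowerConstraint**. The second is approximately twice the residual of the entropy $u\log u$, so it telescopes. Near a set of dimension $d$, the value of $u$ grows to about $\delta^{d-1}$, which produces the factor $(1-d)\Lambda$.

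### 6.2 Proof of Theorem 1

Take $h=\delta^2/\omega_0^2$. For fixed $\delta$, the set of admissible paths grows with $p$, so we may assume $p\ge7/2$. Put
$$\beta=\frac1{p-2}\le\frac23,\qquad m=\frac{p-2}{p-3}\in(1,3].$$
Since $u\le Cv$, we have $\gamma\le Cu^\beta v^{1-\beta}$. For every $\ell>0$, (4) and the weighted AM-GM inequality give
$$|D_iU|\le C\big(\ell^{2-p}|r_i|^pu_i\big)^\beta\big(r_i^2v_i\ell^m\tau_i^{-m/2}\big)^{1-\beta}\le C\ell^{2-p}|r_i|^pu_i+Cr_i^2v_i\ell^m\tau_i^{-m/2}.$$
The function $a=\ell^m\tau^{1-m/2}$ is regular. Lemmas 5 and 6 and (17) yield
$$V_{p,\delta}-U(S,c)\le Cv_0\Big(h+\ell^{2-p}\delta^p+\ell^m\int_h^{c+h}\tau^{-m/2}\,d\tau\Big).\tag{18}$$

- For $p<4$ we have $m>2$. Take $\ell=\delta$.
- For $p=4$ we have $m=2$. Take $\ell^2=\delta^2/\sqrt\Lambda$.
- For $p>4$ the integral is bounded. Take $\ell^m=\delta^{p/(p-2)}$, for which $\ell^{2-p}\delta^p=\ell^m$.

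These choices give the three rates. ∎

### 6.3 Proof of Theorem 2

Take $h=\delta^2\Lambda^{1/4}$. Suppose first that $\mu$ has compact support in $(0,\infty)$ and that $\mu(I)=O(|I|^d)$ for all intervals $I$, with a fixed $d\in[0,1]$. Split the $\log K$ axis into intervals of length $\sqrt\tau$ and use (1). This gives $u=O(\tau^{(d-1)/2})=O(\delta^{d-1})$, uniformly in the price and in $\tau\in[h,c+h]$.

Fix $\varepsilon,t>0$, and let $\theta=t\delta^2/\sqrt\Lambda$. Apply (4) at the end of each step, followed by AM-GM:
$$\sum_iD_iU\le\frac1{3\theta}\sum_ir_i^4(\varepsilon+u_i)+\frac\theta3\sum_ir_i^2\frac{(u_x)_i^2}{\varepsilon+u_i}+CW.$$
By Lemma 6, $W\preceq O(\delta^2)$ and $\sum_ir_i^4(\varepsilon+u_i)\preceq\delta^4(\varepsilon+u_0+o(1))$.

For the middle sum, let $f=(\varepsilon+u)\log(1+u/\varepsilon)$. Then $f_0\ge0$ and
$$f_n\le(\varepsilon+u_n)\big((1-d)\Lambda+O(1)\big).$$
By (6), (7) and Lemmas 5 and 6,
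$$\sum_ir_i^2\frac{(u_x)_i^2}{\varepsilon+u_i}\le2\sum_iD_if+O(\Lambda)\,X(\delta/\sqrt\tau)\ \preceq\ 2(1-d)\Lambda(\varepsilon+u_0)+o(\Lambda).$$
Therefore (17) gives
$$\limsup_{\delta\to0}\frac{V_{4,\delta}-U(S,c)}{\delta^2\sqrt\Lambda}\le\frac{\varepsilon+u(S,c)}3\Big(\frac1t+2(1-d)t\Big).$$
The infimum over $\varepsilon$ and $t$ is $\frac{2\sqrt2}3\sqrt{1-d}\;u(S,c)$.

For general $\mu$, fix integers $k,N\ge1$, and let $d_j=\max\{0,(j-1)/k\}$ for $0\le j\le k$. Let $\mu_j$ be the restriction of $\mu$ to those $K\in[1/N,N]$ for which
$$\lfloor k\,\underline d(K)\rfloor=j\qquad\text{and}\qquad\mu([K-\rho,K+\rho])\le N\rho^{d_j}\ \text{ for all }\rho>0.$$
The preceding case applies to $\mu_j$ with $d=d_j$.

Hedges can be added and affine payoffs can be replicated, so the premium is subadditive in $\mu$. The remainder $\mu'=\mu-\sum_j\mu_j$ contributes $O(|\mu'|\delta^2\sqrt\Lambda)$ by (18), with a constant depending only on $S$ and $c$. As $N\to\infty$ we have $|\mu'|\to0$, because on the $j$-th level set either $d_j<\underline d(K)$ or $d_j=0$. Finally $d_j\ge\underline d(K)-2/k$ there, and letting $k\to\infty$ gives the bound $\Gamma(\underline d)$. ∎

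### 6.4 Proof of Theorem 3

For the call, $v\le K/\sqrt\tau$.

**Part 1.** We may assume $p\ge7/2$, and we use floor $0$. The regret of $\Delta^{\rm BS}$ is at most $U(S,c)+\sum_iD_iU$. If $s_{i-1}\ge2\delta^2/\omega_0^2$, then (4) and AM-GM, with $\beta$ and $m$ as above, give
$$D_iU\le CK\frac{|r_i|^3}{s_{i-1}}\le CK\Big(\delta^{1-p}|r_i|^p+\frac{r_i^2}{\delta}\Big(\frac{\delta^2}{s_{i-1}}\Big)^m\Big).$$
Since $m>1$, these terms sum to at most $CK\big(\delta+\delta^{-1}\int_{\delta^2}^\infty(\delta^2/s)^m\,ds\big)=O(\delta)$.

For the other rounds we use [1, Lemma 6], which gives $D_iU\le4Kr_i^2/\sqrt{2\pi s_{i-1}}$ whenever $0<s_{i-1}\le1/4$. These terms sum to at most a constant times $\int_0^{2\delta^2/\omega_0^2}s^{-1/2}ds=O(\delta)$.

**Part 2.** We may assume $4\le p<5$. Let $h=\delta^2/\omega_0^2$, $s_*=\delta^{4/3}$, and
$$\sigma(\tau)=\delta\min\big\{1,(s_*/\tau)^{1/(p-3)}\big\}.$$
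By (4), $|D_iU|\le C|r_i|^3v_i/\sqrt{\tau_i}$.

If $|r_i|>\sigma(\tau_i)$, then $|r_i|^{p-3}>\delta^{p-3}s_*/\tau_i$, and so $|D_iU|\le CK|r_i|^p/(\delta^{p-3}s_*)$. Such rounds contribute at most $CK\delta^3/s_*=O(\delta^{5/3})$ on every admissible path.

The other rounds contribute at most $CX(a)$, where $a=\sigma\sqrt\tau$ is regular. Since $1/(p-3)>1/2$, we have $\int a\,d\tau/\tau=O(\delta\sqrt{s_*})=O(\delta^{5/3})$. Lemma 5 covers these rounds with a two-variable hedge. Adding $U_x(S,s+h)$ to that hedge proves the claim. ∎

# Supplementary Material

## A Proof of Lemma 4

Take $\omega_0$ small enough that $|r|\le1/2$. Along the arc, $\tau$ varies by a factor of at most $1+\omega_0^2$. For each strike, the values $z,z'$ at $P,P'$ satisfy $|z-z'|\le C\omega_0(1+|z|)$. Consequently $v^K(P')\le Cv^K(P)$.

**Derivative bounds.** Call $\tau^{j/2+k}\partial_x^j\partial_\tau^kf$, with $j+k\le3$, a *scaled derivative* of $f$. We have $\sqrt\tau\,\partial_xz=1$ and $\tau\partial_\tau z=-z/2$. By (1), every scaled derivative of $u^K$ at $P'$ is therefore bounded in absolute value by
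$$C(1+|z'|)^6u^K(P')\le Cv^K(P')e^{-0.49z'^2}\le Cv^K(P)e^{-0.45z^2}\le Cu^K(P)^{9/10}v^K(P)^{1/10}.$$
The middle step holds for small $\omega_0$, and the last step uses (2). Integrating in $K$ and applying Hölder's inequality, we obtain
$$\big|\text{scaled derivative of }u\text{ at }P'\big|\le C\gamma(P)\le Cv(P).\tag{19}$$
This includes the bound on $u_x$.

Write $v^K=w\,\tau^{-1/2}\psi(z)$, with $w=SK/(S+K)$ and $\psi=(1+z^2)^{-5}$. The $x$-derivatives of $w$ are $O(w)$, and $|\psi^{(j)}|\le C\psi/(1+|z|)^j$. So the scaled derivatives of $v$ on the arc are $O(v(P))$.

**Proof of (4).** Let $F(t)=U(S(1+t),\tau-t^2)$. From $U_\tau=u=\frac12S^2U_{SS}$ we get
$$F''(t)=2u\big((1+t)^{-2}-1\big)-\frac{4t}{1+t}\,u_x+4t^2u_\tau,$$
with $u$ and its derivatives evaluated on the arc. By (19), $u+u_x$ varies along the arc by $O(|r|\gamma/\tau)$. Hence
$$F''(t)=-4t\,(u+u_x)(P')+O(r^2\gamma/\tau).$$
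Substituting into $DU=\int_0^r(r-t)F''(t)\,dt$ gives the second bound in (4). The first follows from it and (19).

**A general expansion.** For smooth $f$, let $[f]$ be the largest absolute value on the arc of its scaled derivatives with $j+k\ge1$. The restriction $F$ of $f$ to the arc has $F''(0)=-2\mathcal Lf(S,\tau)$. Since $|t|\le\sqrt\tau\le\sqrt{c+1}$, the chain rule bounds both $F'''$ and the derivative of $\mathcal Lf$ along the arc by $C\tau^{-3/2}[f]$. Thus
$$\big|Df+r^2\mathcal Lf(P)\big|\le C|r|^3\tau^{-3/2}[f].\tag{20}$$

**Proof of (5).** The first bound is (20) with $f=u$. For the second, direct differentiation gives
$$\frac{\tau\mathcal Lv^K}{v^K}=-\frac12+\frac{5z^2}{1+z^2}-\frac{\psi''}{2\psi}-\sqrt\tau\Big(\frac{w_x}w-\frac12\Big)\frac{\psi'}\psi-\frac{\tau S^2w_{SS}}{2w}.$$
The last term is nonnegative, since $w$ is concave in $S$. The two terms before it tend to zero uniformly as $|z|\to\infty$. So the expression is bounded below, and it is at least $4$ for large $|z|$. For bounded $|z|$, (2) gives $v^K\le Cu^K$. Integrating in $K$, we get $\tau\mathcal Lv\ge4v-Cu$. Now (20) gives
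$$Dv\le r^2(Cu-4v+C\omega_0v)/\tau,$$
and we take $C\omega_0\le1$.

**Proof of (6).** Write $f=\Psi(u)$. Then $\Psi'=1+\log(1+u/\varepsilon)$, $\Psi''=1/(\varepsilon+u)$, and $|\Psi'''|\le u^{-2}$. Since $\mathcal Lu=0$,
$$\mathcal Lf=-\frac{u_x^2}{2(\varepsilon+u)}.$$
A scaled derivative of $f$ of positive order is a sum of terms, each equal to $\Psi^{(l)}(u)$ times $l$ scaled derivatives of $u$, with $1\le l\le3$. By (19), terms with $l=1$ are at most $C\Psi'(\bar u)v$. Terms with $l\ge2$ are at most
$$C\gamma^l/u^{l-1}=Cu^{1-l/10}v^{l/10}\le Cv.$$
Applying (20) finishes the proof. ∎

## B Proofs of Lemma 5 and Lemma 6

### B.1 Proof of Lemma 5

Let $C_1$ be the constant in the second inequality of (5). Write $I(a)=\int_h^{c+h}a\,d\tau/\tau$, and define
$$B(\tau)=2C_1\int_h^\tau\frac{a(t)}t\,dt,\qquad \Pi=av+Bu.$$
Then
$$D_i\Pi=a_{i-1}D_iv+(a_i-a_{i-1})v_i+(B_i-B_{i-1})u_i+B_{i-1}D_iu.$$
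Regularity and $\tau_{i-1}\le2\tau_i$ give
$$a_i-a_{i-1}\le a_{i-1}\frac{r_i^2}{\tau_i},\qquad a_i\le2a_{i-1},\qquad B_{i-1}-B_i\ge C_1a_{i-1}\frac{r_i^2}{\tau_i}.$$
Combining these with (5) at the end of the step, we obtain
$$D_i\Pi\le-r_i^2a_iv_i/\tau_i+B_0|D_iu|.$$

Since $a/\tau$ is nonincreasing and $h\le c$, we have $a_0\le2I(a)$. Hence $\Pi_0\le CI(a)v_0$. Summing over $i$, and using (7) and $\Pi_n\ge a_nv_n$, gives the pathwise inequality
$$X(a)\le CI(a)(v_0+Z)+\sum_ir_i(\Pi_x)_{i-1}.\tag{21}$$

Let $a_*=\delta/\sqrt\tau$. Then $I(a_*)\le2\omega$, and (5) gives $Z\le CX(a_*)$. Apply (21) to $a_*$. If $\omega_0$ is small enough, the term containing $Z$ is at most $X(a_*)/2$ and can be moved to the left. This proves $X(a_*)\preceq C\omega v_0$, and so $Z\preceq C\omega v_0$.

Substituting this into (21) proves the lemma for every regular $a$. The hedge is a linear combination of the functions $\Pi_x$ for $a$ and for $a_*$. Regular functions are continuous, so it is a two-variable hedge. ∎

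### B.2 Proof of Lemma 6

The first bound follows from (7) and $Z\preceq C\omega v_0$.

For the second, let $q_i=\delta^p-\sum_{j\le i}|r_j|^p\in[0,\delta^p]$. Then
$$q_iu_i-q_{i-1}u_{i-1}=q_{i-1}\big(r_i(u_x)_{i-1}+D_iu\big)-|r_i|^pu_i.$$
Summing and discarding $q_nu_n\ge0$ gives
$$\sum_i|r_i|^pu_i\le\delta^p(u_0+Z)+\sum_iq_{i-1}(u_x)_{i-1}\,r_i,$$
which proves the second bound.

Finally let $p=4$. Since $\gamma\le C\sqrt{uv}$ and $|r_i|\le\delta$, AM-GM gives
$$\Big(|r_i|^3+\frac{r_i^4}{\tau_i}\Big)\gamma_i\le C\Big(\frac{r_i^4u_i}{\delta^2}+\delta^2r_i^2v_i+\frac{\delta^4r_i^2v_i}{\tau_i^2}\Big).$$
Use the second bound for the first term. Use Lemma 5 with $a=\delta^2\tau$ and $a=\delta^4/\tau$ for the other two. Because $h\ge\delta^2$, each of the three sums is $\preceq C\delta^2v_0$. ∎
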